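\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\supp}{supp}

\title{A Superlinearly Convergent Newton--Riccati Method for Continuous-Time Optimal Control with Mixed and Pure State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an indirect method for optimal control problems with mixed constraints and first-order pure state constraints. Each iteration solves one differential Riccati equation. Before it does so, a smoothing step recomputes the input and the multipliers with the state and a shifted costate held fixed. For control-affine systems, under linear independence and a strong second-order condition, the iterates converge locally and superlinearly in $L^\infty$ to a KKT point of the unregularized problem. Strict complementarity is not required, the contact sets are arbitrary, and the multipliers may have an atom at the final time. For convex problems with linear dynamics, a restart rule makes the convergence global. This corrects and extends the convergence theorem of Jones, Liao-McPherson and Nicotra.
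\end{abstract}

\section{Introduction}
Optimal control problems (OCPs) in continuous time carry path constraints of two kinds. Mixed constraints, such as actuator limits, involve the input. Pure state constraints do not, and their multipliers are measures.

Direct solvers discretize the OCP and pass it to a nonlinear programming code. Indirect solvers work on the optimality conditions and can be run in function space with ODE integrators. Among the latter, semi-smooth Newton methods \cite{HIK,Ulbrich} need only one linear solve per iteration. Gerdts \cite{Gerdts} applied them to mixed constraints, and a globally and superlinearly convergent version is known for strongly convex problems with constraints on the input alone \cite{DW}. Building on \cite{Gerdts,Hauser}, Jones, Liao-McPherson and Nicotra \cite{JLN} computed the Newton step from a differential Riccati equation. Their Theorem~3 asserts local superlinear convergence in $L^\infty$ for convex problems with linear dynamics. Their algorithm keeps a regularization parameter fixed, however. Section~\ref{sec:examples} shows that its rate is only linear on an input-constrained example and sublinear on a state-constrained one.

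Pure state constraints are the harder case. The usual approach regularizes them, so that fast convergence holds for each regularized problem \cite{IK,GH}. Without regularization, the iteration count of the active-set form of the method is observed to grow under mesh refinement \cite{PH}. The Lagrange--Newton method \cite{AM} solves a state-constrained linear-quadratic OCP at every step, and shooting \cite{BH} needs a known, finite sequence of junctions. The closest result is due to Christof and Wachsmuth \cite{CW1,CW2}. They solve an obstacle problem inside each Newton iteration and prove local superlinear convergence for scalar controls with an $H^1$ cost and pointwise bounds. In one variable, this corresponds to bounding the state of an integrator. Their proofs use the order structure of the scalar obstacle problem, which coupled constraints lack in general.

The contribution of this paper is a Riccati-based method that converges superlinearly for any number of nonlinear mixed and first-order state constraints, with no assumption on their contact sets. Compared with \cite[Theorem~3]{JLN}, the local result drops linearity of the dynamics, convexity in the state, stabilizability and controllability, and it allows a terminal atom in the multiplier. In the convex setting of \cite{JLN}, the result is global.

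Several ingredients are borrowed. The Riccati form of the step comes from \cite{JLN}, smoothing steps from \cite{Ulbrich}, and linearization at an exactly complementary point from \cite{GO,CW1}. The shifted costate and the $L^2$ stability estimates follow \cite{Hager,DH}. The compactness argument in Lemma~\ref{lem:active} adapts the sensitivity analysis of Mignot and Haraux \cite{Mignot,Haraux}.

\medskip
\textit{Notation:} The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are those of $L^2(0,T)$ and $L^\infty(0,T)$, and $(\cdot)_+$ is the componentwise positive part. The gradient of a vector function is the matrix whose columns are the gradients of its components. The \emph{tail} of a finite signed measure $\rho$ on $[0,T]$ is the left-continuous function $\nu(t)=\rho([t,T])$. For absolutely continuous $\varphi$, Fubini's theorem gives
\begin{equation}\label{eq:parts}
\int_{[t,T]}\varphi\,d\rho=\varphi(t)\nu(t)+\int_t^T\dot\varphi\,\nu\,ds .
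\end{equation}
A sequence $e_k\to0$ converges Q-superlinearly if $e_{k+1}=o(e_k)$, and R-superlinearly if it is bounded by such a sequence.

\section{Problem Setting}
We consider the problem
\begin{equation}\label{eq:OCP}
\begin{aligned}
\min_{x\in W^{1,\infty},\,u\in L^\infty}\quad &J(x(T))+\int_0^T\ell(x,u)\,dt\\
\text{s.t.}\quad &\dot x=f(x,u),\quad x(0)=x^0,\quad c(x,u)\le0,\quad g(x)\le0,
\end{aligned}
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, $n_c\ge0$ mixed constraints and $n_g\ge0$ state constraints. We write $a=(c,g)$. Superscripts $c$ and $g$ denote the corresponding blocks of a vector. Let $H=\ell+\lambda^\top f+\mu^\top c$.

A \emph{KKT point} $z=(x,u,\lambda,\mu,\nu)$ consists of a feasible pair $(x,u)$, a costate $\lambda$, a function $0\le\mu\in L^\infty$, and the tail $\nu$ of a vector measure $\rho\ge0$, such that
\begin{subequations}\label{eq:KKT}
\begin{gather}
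\lambda(t)=\nabla J(x(T))+\int_t^T\nabla_xH\,ds+\int_{[t,T]}\nabla g(x)\,d\rho,\label{eq:costate}\\
\nabla_uH=0\ \text{ a.e.},\qquad \int_0^T\mu^\top c\,dt+\int g^\top d\rho=0 .
\end{gather}
\end{subequations}
Let $A(t)$ and $B(t)$ be the Jacobians of $f$ along $z$, and let $\nabla^2H$ be the Hessian in $(x,u)$. The second variation at $z$ is
\[
\Omega_z(\xi,v)=\xi(T)^\top\nabla^2J\,\xi(T)+\int_0^T(\xi,v)^\top\nabla^2H\,(\xi,v)\,dt+\sum_j\int\xi^\top\nabla^2g_j\,\xi\,d\rho_j .
\]
A bar denotes evaluation at the point $\bar z$ of the following assumption.

\begin{ass}\label{ass:main}
Problem \eqref{eq:OCP} has the following properties.
\begin{enumerate}[(i)]
\item $J,\ell,f,c,g$ are twice continuously differentiable, and $f$ is affine in $u$.
\item $\nabla^2_{uu}\ell\succeq\sigma I$ for some $\sigma>0$, and each $c_i$ is convex in $u$.
\item There is a KKT point $\bar z$ such that $\bar\nu$ is Lipschitz on $[0,T]$.
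\item Let $\Gamma=[\,\nabla_u\bar c\ \ \bar B^\top\nabla\bar g\,]$. There are $\alpha,\gamma>0$ such that, for a.e.\ $t$, $|\Gamma(t)\theta|\ge\gamma|\theta|$ whenever $\theta_i=0$ for all $i$ with $\bar a_i(t)<-\alpha$.
\item $\Omega_{\bar z}(\xi,v)>0$ whenever $0\ne v\in L^2$, $\dot\xi=\bar A\xi+\bar Bv$, $\xi(0)=0$, $\nabla\bar c_i^\top(\xi,v)=0$ a.e.\ on $\{\bar\mu_i>0\}$ for all $i$, and $\nabla\bar g_j^\top\xi=0$ on $\supp\bar\rho_j$ for all $j$.
\end{enumerate}
\end{ass}

Condition (iii) says that $\bar\rho$ is a bounded density plus an atom at $T$. In \cite{JLN} the same is assumed without the atom. Condition (iv) is the linear independence condition of \cite{Malanowski}, which \cite{JLN} also assumes. It makes the state constraints first order wherever they are nearly active. Condition (v) is the strong second-order condition. The next assumption is used only for global convergence.

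\begin{ass}\label{ass:convex}
The dynamics are $f=Ax+Bu$, and $J,\ell,c_i,g_j$ are convex.
\end{ass}

\begin{remark}\label{rem:convex}
Under Assumption~\ref{ass:convex}, condition (v) follows from (i)--(iii). Taking a Schur complement in $\nabla^2\ell$ gives $\Omega_z(\xi,v)\ge\sigma\|v+(\nabla^2_{uu}\ell)^{-1}\nabla^2_{ux}\ell\,\xi\|_2^2$, and Gronwall's inequality bounds this below by a positive multiple of $\|v\|_2^2$. The same estimate shows that the cost $\cJ(u)$, regarded as a function of the input, is strongly convex in the $L^2$ norm on every ball of $L^\infty$. In particular, both assumptions hold in the setting of \cite[Theorem~3]{JLN}, once the constraints that do not involve $u$ are listed in $g$.
\end{remark}

\section{Solver Design}
The method iterates on the continuous pair $\zeta=(x,\psi)$, where
\begin{equation}\label{eq:shift}
\lambda=\psi+\nabla g(x)\nu .
\end{equation}
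The remaining variables are collected in $\eta=(\mu,\nu)$ and $w=(u,\eta)$. By \eqref{eq:parts}, the dynamics and \eqref{eq:costate} are equivalent to
\begin{equation}\label{eq:rollout}
\begin{aligned}
\dot x&=f(x,u),& x(0)&=x^0,\\
-\dot\psi&=\nabla_xH(x,u,\psi+\nabla g(x)\nu,\mu)+\textstyle\sum_j\nu_j\nabla^2g_j(x)\dot x,\quad&\psi(T)&=\nabla J(x(T)).
\end{aligned}
\end{equation}
Given $w$, these are two initial value problems. We call their solution the \emph{rollout} $\cR(w)$.

\subsection{Smoothing step}
Given a continuous $\zeta=(x,\psi)$, the smoothing step looks for $u,\mu\in L^\infty$ and a measure $\rho$ without an atom at $0$. With $\lambda$ given by \eqref{eq:shift} and
\begin{equation}\label{eq:y}
y^c=c(x,u),\qquad y^g(t)=g(x^0)+\int_0^t\nabla g(x)^\top f(x,u)\,ds,
\end{equation}
they must satisfy
\begin{equation}\label{eq:smooth}
\nabla_uH=0,\quad y\le0,\quad \mu\ge0,\quad\rho\ge0,\quad \int_0^T\mu^\top y^c\,dt+\int(y^g)^\top d\rho=0 .
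\end{equation}
We write $w=\cS(\zeta)$. Fixed points of $\cR\circ\cS$ give KKT points. Once $\nu(t)$ is known, $u(t)$ and $\mu(t)$ are the minimizer and the multiplier of the convex program
\begin{equation}\label{eq:point}
\phi(\zeta,\nu)=\min_{u\in\R^m}\big\{\ell(x,u)+(\psi+\nabla g(x)\nu)^\top f(x,u):\ c(x,u)\le0\big\}.
\end{equation}
Let $U(\zeta,\nu)$ be the minimizer and let $\omega(\zeta,\nu)=\nabla g(x)^\top f(x,U(\zeta,\nu))$. If $n_g=0$, the smoothing step is just the pointwise minimization of the Hamiltonian. If $n_g=1$, the function $\nu$ is a generalized isotonic regression \cite{BBBB} and is determined by quadratures.

\begin{prop}\label{prop:formula}
Let Assumption~\ref{ass:main} hold, let $n_g=1$, and let $\|\zeta-\bar\zeta\|_\infty$ be small. For $s\ge0$ put $Y_s(t)=g(x^0)+\int_0^t\omega(\zeta(\tau),s)\,d\tau$. At every continuity point $t\in(0,T)$ of $\nu$,
\[
\nu(t)=\min\Big\{s\ge0:\ \max_{[t,T]}Y_s\le\big(\max_{[0,t]}Y_s\big)_+\Big\}.
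\]
\end{prop}
\begin{proof}See Section~\ref{sec:formula}.\end{proof}

\begin{remark}\label{rem:merge}
Suppose that the contact sets $\{\bar g_j=0\}$ are disjoint, as condition (iv) forces when $m=1$. The problem then reduces to $n_g=1$. Replace $g$ by the regularized maximum $G=\mathbb E\max_j(g_j+\epsilon_gs_j)$, where the $s_j$ are independent with a smooth even density supported in $[-1,1]$. For small $\epsilon_g$, at most one $\bar g_j(t)$ is $\ge-5\epsilon_g$ at any time. Whenever $G(\bar x(t))\ge-\epsilon_g$, the function $G$ therefore coincides with that $g_j$ near $\bar x(t)$. Hence $(\bar x,\bar u,\bar\lambda,\bar\mu)$ and $\sum_j\bar\rho_j$ form a KKT point of the new problem, and both assumptions carry over.

When several state constraints are active at the same time, we have no closed formula. In that case $\nu$ maximizes the concave functional \eqref{eq:dual} over monotone functions. This is a vector isotonic regression, in which the state and costate equations do not appear.
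\end{remark}

\subsection{Computing the Newton step from a Riccati equation}
Let $\hat\zeta$ and $\delta>0$ be given. Compute $w=\cS(\hat\zeta)$ with its function $y$, then $(x,\psi)=\cR(w)$, and then $\lambda$ from \eqref{eq:shift}. All derivatives in this subsection are evaluated at the resulting point $z$. Define the weights
\begin{equation}\label{eq:beta}
\beta^c_i=\delta^{-1}\ \text{on }\{\mu_i>0\},\qquad
\beta^g_j=\delta^{-1}\ \text{on }\{t:\operatorname{dist}(t,\supp\rho_j)\le\sqrt\delta\},
\end{equation}
and set them to zero elsewhere. Enlarging the support allows an isolated contact point to act on the step. The multipliers are updated by
\begin{equation}\label{eq:mult}
\tilde\mu_i=\beta_i\big(a_i(x,u)-y_i+\nabla a_i^\top(\tilde x,\tilde u)\big),\qquad \mu^+=\mu+\tilde\mu^c,\qquad d\rho^+=d\rho+\tilde\mu^g\,dt .
\end{equation}
The target in \eqref{eq:mult} is $y_i$ rather than $0$, because the enlarged set contains times at which the constraint is inactive. Linearizing the other conditions gives
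\begin{subequations}\label{eq:newton}
\begin{align}
\dot{\tilde x}&=A\tilde x+B\tilde u,\qquad\tilde x(0)=0,\\
\lambda^+(t)&=\nabla J+\nabla^2J\,\tilde x(T)+\int_t^T\big[\nabla_xH(x,u,\lambda^+,\mu^+)+H_{xx}\tilde x+H_{xu}\tilde u\big]ds\notag\\
&\quad+\int_{[t,T]}\nabla g\,d\rho^++\sum_j\int_{[t,T]}\nabla^2g_j\,\tilde x\,d\rho_j,\\
0&=\nabla_uH(x,u,\lambda^+,\mu^+)+H_{ux}\tilde x+H_{uu}\tilde u .
\end{align}
\end{subequations}
These are the optimality conditions of an unconstrained linear-quadratic problem. Put
\[
\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}=\nabla^2H+\sum_i\beta_i\nabla a_i\nabla a_i^\top,\qquad
\begin{bmatrix}q\\r\end{bmatrix}=\nabla\ell+\nabla c\,\mu+\sum_i\beta_i(a_i-y_i)\nabla a_i,
\]
and solve backwards in time
\begin{subequations}\label{eq:riccati}
\begin{align}
P(t)&=\nabla^2J+\sum_j\int_{[t,T]}\nabla^2g_j\,d\rho_j+\int_t^T\big[Q+A^\top P+PA-(PB+S)R^{-1}(PB+S)^\top\big]ds,\\
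p(t)&=\nabla J+\int_{[t,T]}\nabla g\,d\rho+\int_t^T\big[q+A^\top p-(PB+S)R^{-1}(B^\top p+r)\big]ds .
\end{align}
\end{subequations}
The integrals against $\rho$ are known functions of $t$. Subtracting them from $P$ and $p$ leaves ODEs with bounded coefficients. Substitution shows that \eqref{eq:newton} is solved by
\[
\tilde u=-R^{-1}\big((PB+S)^\top\tilde x+B^\top p+r\big),\qquad\lambda^+=P\tilde x+p,
\]
with $\tilde x$ integrated forwards. The step returns $\cN_\delta(\hat\zeta)=(x^+,\psi^+)$, where
\begin{equation}\label{eq:output}
x^+=x+\tilde x,\qquad\psi^+=\lambda^+-\nabla g\,\nu^+-\textstyle\sum_j\nu_j\nabla^2g_j\,\tilde x .
\end{equation}
The jumps on the right cancel, so $\psi^+$ is continuous. The full iteration is
\begin{equation}\label{eq:iter}
w_k=\cS(\zeta_k),\qquad\hat\zeta_k=\cR(w_k),\qquad\zeta_{k+1}=\cN_{\delta_k}(\hat\zeta_k).
\end{equation}
It uses two smoothing steps, two rollouts and one Riccati solve. We write $z_k$ for the point formed from $\zeta_k$ and $w_k$ by \eqref{eq:shift}.

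\subsection{Stopping Condition}
The method stops when
\begin{equation}\label{eq:stop}
\mathrm{res}_k:=\|\hat\zeta_k-\zeta_k\|_\infty\le\epsilon_t .
\end{equation}
The point formed from $\hat\zeta_k$ and $w_k$ satisfies the dynamics and \eqref{eq:costate} exactly. By \eqref{eq:y} and \eqref{eq:smooth}, it also satisfies $\|\nabla_uH\|_\infty+\|a-y\|_\infty\le C\,\mathrm{res}_k$, where $C$ depends only on bounds for $\zeta_k,\hat\zeta_k,w_k$. Since $y$ is nonpositive and complementary to the multipliers, \eqref{eq:stop} controls all the KKT residuals.

\subsection{Implementation}
Under Assumption~\ref{ass:convex}, a standard quadratic penalty supplies starting points. Let $\vartheta$ be Lebesgue measure plus a unit mass at $T$, and let $\|\cdot\|_*$ be the norm of $L^2(dt)^{n_c}\times L^2(d\vartheta)^{n_g}$. For an integer $N\ge1$, let $M_N$ be the largest power of two that divides $N$, and put
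\[
\Phi_N(u)=\cJ(u)+\tfrac N2\|a(x,u)_+\|_*^2,\qquad\mathcal U_N=\{u:\|u\|_\infty\le M_N\},
\]
where $x$ is the state generated by $u$. (If a strict upper bound on $\|\bar u\|_\infty$ is known, it can replace every $M_N$.) On $\mathcal U_N$, the function $\Phi_N$ is strongly convex with a Lipschitz gradient in $L^2$. From any input, the projected gradient method with backtracking therefore reaches in finitely many steps a point $u\in\mathcal U_N$ such that
\begin{equation}\label{eq:gap}
\int_0^T\nabla\Phi_N(u)^\top(u'-u)\,dt\ge-1/N\qquad\text{for all }u'\in\mathcal U_N .
\end{equation}

\begin{algorithm}[ht]
\caption{Newton--Riccati method with restarts}\label{alg}
\begin{algorithmic}[1]
\Require problem data, positive numbers $\delta_k\to0$, tolerance $\epsilon_t$
\For{$N=1,2,\dots$}
\State Find $u\in\mathcal U_N$ satisfying \eqref{eq:gap}
\State Set $\mu=Nc_+$, $d\rho=Ng_+\,d\vartheta$ and $\zeta_0=\cR(u,\mu,\nu)$
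\For{$k=0,1,\dots$}
\State $w_k=\cS(\zeta_k)$, $\hat\zeta_k=\cR(w_k)$
\State \textbf{if} $w_k$ is undefined, $\|w_k\|_\infty>N$ or $\mathrm{res}_k>2^{-k}$, go to the next $N$
\State \textbf{if} $\mathrm{res}_k\le\epsilon_t$, \textbf{return} $(\hat\zeta_k,w_k)$
\State $\zeta_{k+1}=\cN_{\delta_{N+k}}(\hat\zeta_k)$; \textbf{if} it is undefined, go to the next $N$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}
We now state the convergence result. As in \cite{JLN}, the ODEs are taken to be solved exactly. The same applies to the smoothing step.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\kappa\in(0,1)$, and write $e_k=\|\zeta_k-\bar\zeta\|_\infty$. There are $\epsilon,C>0$ such that, if $\zeta_0$ is continuous, $e_0\le\epsilon$ and $0<\delta_k\le\epsilon$ for all $k$, then:
\begin{enumerate}[i)]
\item the iteration \eqref{eq:iter} is well-defined;
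\item $e_{k+1}\le\kappa e_k$, and $e_{k+1}=o(e_k)$ if $\delta_k\to0$, however slowly;
\item $\|z_k-\bar z\|_2\le Ce_k$ and $\|z_k-\bar z\|_\infty\le Ce_k^{1/6}$, and if $n_g\le1$ then $e_k/C\le\|z_k-\bar z\|_\infty\le Ce_k$;
\item $\mathrm{res}_k\le Ce_k$, so that if $\delta_k\to0$ then \eqref{eq:stop} is met after $o(\log(1/\epsilon_t))$ Riccati solves as $\epsilon_t\to0$.
\end{enumerate}
If Assumption~\ref{ass:convex} also holds, no closeness is needed:
\begin{enumerate}[i)]\setcounter{enumi}{4}
\item Algorithm~\ref{alg}, run without its stopping test, restarts finitely often. Its last run converges to $\bar\zeta$ and satisfies ii)--iv) from some index on.
\end{enumerate}
\end{thm}
\begin{proof}See Sections~\ref{sec:pf1}--\ref{sec:pf3}.\end{proof}

For $\delta_k\to0$, the error $\|z_k-\bar z\|_\infty$ thus always converges R-superlinearly. It converges Q-superlinearly if there is at most one state constraint, with any number of mixed constraints. After the reduction in Remark~\ref{rem:merge}, this includes every single-input problem that satisfies Assumption~\ref{ass:main}. For a state constraint, the quantity that converges uniformly is the tail of the multiplier. No claim is made about its density.

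\section{Examples}\label{sec:examples}
Two examples show why the algorithm of \cite{JLN} has to be modified. In that algorithm $\delta>0$ is fixed and every multiplier is a function $\mu$. Take the min function as the complementarity function and consider an affine constraint $c$. Wherever $\mu_k>-c(x_k,u_k)$, the update \cite[(16)--(17)]{JLN} reads
\begin{equation}\label{eq:old}
\mu_{k+1}=\mu_k+c(x_{k+1},u_{k+1})/\delta .
\end{equation}

\emph{An input constraint.} Let $\dot x=u^1$, $x^0=0$, $J=0$, $\ell=\frac12(x^2+|u|^2)-u^2$ and $c=u^2$, where $u^1,u^2$ are the components of $u$. The hypotheses of \cite[Theorem~3]{JLN} hold, with $\bar x,\bar u,\bar\lambda$ zero and $\bar\mu=1$. Start from the solution, with $\bar\mu$ replaced by a nearby constant. Stationarity gives $u^2_{k+1}=1-\mu_{k+1}$. Hence \eqref{eq:old} applies at every step, and
\[
\mu_{k+1}-1=\frac{\delta}{1+\delta}(\mu_k-1).
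\]
The rate is exactly linear, so part ii) of that theorem does not hold as stated.

\emph{A state constraint.} Let $\dot x=u$, $x^0=0$, $T=\pi/2$, $J=0$ and $\ell=\frac12(x^2+u^2)-x$, with the constraint $x\le0$. Again $\bar x,\bar u,\bar\lambda$ are zero and the multiplier has density $1$. Start from the solution, with this density replaced by $\mu_0=1+\epsilon\sum_{l\text{ odd}}l^{-2}\sin lt$, where $0<\epsilon<1/4$. The iterates satisfy
\[
\ddot x_{k+1}=x_{k+1}+\mu_{k+1}-1,\qquad x_{k+1}(0)=\dot x_{k+1}(T)=0 .
\]
By \eqref{eq:old}, each step multiplies the $l$th sine coefficient of $\mu_k-1$ by $\big(1+\frac1{\delta(l^2+1)}\big)^{-1}$. In particular $|\mu_k-1|,|x_k|\le2\epsilon$, so \eqref{eq:old} continues to apply. For $l=2k+1$, the product of the first $k$ factors is at least $e^{-1/\delta}$. Hence $\|x_k-\bar x\|_2\ge c_0k^{-4}$ for some $c_0>0$ and all $k\ge1$.

Both examples satisfy Assumptions~\ref{ass:main} and~\ref{ass:convex}, so Algorithm~\ref{alg} converges Q-superlinearly on them.

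\section{Conclusions}
Adding a smoothing step to the Riccati-based Newton method gives superlinear convergence in function space for mixed and first-order state constraints, whatever their contact sets. For convex problems the convergence is global. Higher-order state constraints are not covered. Inexact smoothing steps, which matter most when several state constraints are active together, and a numerical study are left for future work.

\section{Appendix}
Assumption~\ref{ass:main} holds throughout. The symbol $\Delta$ denotes the difference from the barred quantity, and $\bar y=\bar a$. Constants $C$ do not depend on $\delta$. Let $V=\{b\in H^1(0,T):b(0)=0\}$ and $Y=(L^2)^{n_c}\times V^{n_g}$. For $\theta\in(L^2)^{n_c+n_g}$ and $b\in Y$, put
\[
\langle\theta,b\rangle=\int_0^T\big((\theta^c)^\top b^c+(\theta^g)^\top\dot b^g\big)dt,\qquad\|b\|_\beta^2=\sum_i\int_0^T\beta_ib_i^2\,dt .
\]
If $\theta^g$ is the tail of a measure, then by \eqref{eq:parts} the second part of the pairing is the integral of $b^g$ against that measure.

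\subsection{Proof of Theorem \ref{thm:main}: the smoothing step}\label{sec:pf1}
We begin with an estimate for multipliers. Call $\theta\in L^2$ \emph{admissible} if each $\theta^c_i$ vanishes a.e.\ on $\{\bar c_i<-\alpha\}$ and each $\theta^g_j$ is the tail of a signed measure concentrated on $\{\bar g_j\ge-\alpha/2\}$.

\begin{lmm}\label{lem:licq}
Every admissible $\theta$ satisfies
\begin{equation}\label{eq:licq}
|\theta(t)|\le C\Big(|\Gamma(t)\theta(t)|+\int_t^T|\theta^g|\,ds\Big)\quad\text{a.e.},
\end{equation}
and hence $\|\theta\|_2\le C\|\Gamma\theta\|_2$. For \eqref{eq:licq} at a given time, the condition on $\theta^c$ is needed only at that time. Both estimates persist under uniformly small perturbations of $\Gamma$.
\end{lmm}
\begin{proof}
Choose $h>0$ such that each $\bar g_j$ varies by less than $\alpha/2$ on intervals of length $h$. If $\bar g_j(t)<-\alpha$, then $\theta^g_j$ is constant on $[t,t+h]\cap[0,T]$, and it is zero there if $t+h\ge T$. In either case $|\theta^g_j(t)|\le h^{-1}\int_t^T|\theta^g|\,ds$. Condition (iv), applied to the other components, gives \eqref{eq:licq}. The $L^2$ bound follows from Gronwall's inequality. A small perturbation of $\Gamma$ is absorbed in the left side.
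\end{proof}

Fix $K=1+|\bar\nu(0)|$.

\begin{lmm}\label{lem:point}
There is a compact neighbourhood $\mathcal T$ of $\bar\zeta([0,T])$ such that, for $(\zeta,\nu)\in\mathcal T\times[0,K]^{n_g}$, problem \eqref{eq:point} has a unique minimizer and has multipliers, all uniformly bounded. Any two such solutions $w=(u,\mu,\nu)$ and $w'$, at $\zeta$ and $\zeta'$, satisfy
\begin{equation}\label{eq:mono}
\sigma|u-u'|^2+(\nu-\nu')^\top(\omega-\omega')\le C|\zeta-\zeta'|\,|w-w'| .
\end{equation}
In particular, $U$ and $\omega$ are H\"older continuous with exponent $1/2$. The function $\phi(\zeta,\cdot)$ is concave with gradient $\omega$, and
\begin{equation}\label{eq:growth}
\phi(\zeta,\nu)+\tfrac\sigma2|U(\zeta,\nu)-U(\zeta,\nu')|^2\le\phi(\zeta,\nu')+\omega(\zeta,\nu')^\top(\nu-\nu') .
\end{equation}
\end{lmm}
\begin{proof}
By (iv), for a.e.\ $t$ there is a uniformly bounded $v$ with $\nabla_u\bar c_i^\top v=-1$ whenever $\bar c_i(t)\ge-\alpha$. For a fixed small $s>0$ we then have $c_i(\bar x(t),\bar u(t)+sv)\le-s/2$ for all $i$. By continuity, there are bounded Slater points with a uniform margin for all $\zeta$ in a neighbourhood $\mathcal T$. Together with strong convexity, this gives existence and the bounds.

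For fixed $\zeta$, the function $\Lambda(w)=H(x,u,\psi+\nabla g(x)\nu,\mu)$ is $\sigma$-strongly convex in $u$ and affine in $\eta$, with $\nabla_\eta\Lambda=(c,\nabla g^\top f)$. Therefore
\[
\sigma|u-u'|^2\le(\nabla_u\Lambda(w)-\nabla_u\Lambda(w'))^\top(u-u')-(\nabla_\eta\Lambda(w)-\nabla_\eta\Lambda(w'))^\top(\eta-\eta').
\]
Replacing $\zeta$ by $\zeta'$ in the gradients at $w'$ costs at most $C|\zeta-\zeta'||w-w'|$. After this replacement, both $u$-gradients vanish, and $(c-c')^\top(\mu-\mu')\ge0$ by complementarity. This proves \eqref{eq:mono}. No bounds on $w,w'$ are needed when $\zeta=\zeta'$.

Finally, $\phi(\zeta,\cdot)$ is a minimum of affine functions with the continuous supergradient $\omega$. Inserting $U(\zeta,\nu')$ in the strongly convex problem at $\nu$ gives \eqref{eq:growth}.
\end{proof}

Since $\bar u=U(\bar\zeta,\bar\nu)$ a.e., we may take $\bar u$ to be continuous. Then $\bar y^g$ is continuously differentiable.

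\begin{lmm}\label{lem:smooth}
If $e=\|\zeta-\bar\zeta\|_\infty$ is small, then \eqref{eq:smooth} has a unique solution, and
\[
\|\Delta w\|_2+\|\Delta y\|_Y\le Ce,\qquad\|\Delta w\|_\infty\le Ce^{1/6}.
\]
If $n_g\le1$, then $\|\Delta w\|_\infty\le Ce$.
\end{lmm}
\begin{proof}
\emph{Step 1: a candidate.} Maximize
\begin{equation}\label{eq:dual}
g(x^0)^\top\nu(0)+\int_0^T\phi(\zeta(t),\nu(t))\,dt
\end{equation}
over measures $\rho\ge0$ whose components have mass at most $K$. This set is weak-$*$ compact, and weak-$*$ convergence implies a.e.\ convergence of the tails, so a maximizer exists. Since $g(x^0)\le0$, we may delete any atom at $0$. Let $u=U(\zeta,\nu)$, let $\mu$ be the multiplier of least norm, and define $y$ by \eqref{eq:y}.

By \eqref{eq:parts}, the first-order condition says that $\rho_j$ maximizes $\int y^g_j\,d\rho_j$ among nonnegative measures of mass at most $K$. Hence every point of $\supp\rho_j$ maximizes $y^g_j$, with a nonnegative value. If the mass of $\rho_j$ is less than $K$, then also $y^g_j\le0$.

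\emph{Step 2: the $L^2$ estimate.} We have $\int(y^g)^\top d\Delta\rho\ge0\ge\int(\bar y^g)^\top d\Delta\rho$, so $\int\Delta\nu^\top\Delta\dot y^g\,dt\ge0$. Integrating \eqref{eq:mono} gives
\begin{equation}\label{eq:energy0}
\sigma\|\Delta u\|_2^2\le Ce\|\Delta w\|_2 .
\end{equation}
Since $w$ is bounded, $\|\Delta y\|_Y\le C(\|\Delta u\|_2+e)\le C\sqrt e$. For small $e$ it follows that $\supp\rho_j\subset\{\bar g_j\ge-\alpha/2\}$.

Subtracting the stationarity conditions gives $|\Gamma\Delta\eta|\le C(|\Delta u|+e)$. At times when $|\Delta u|$ is below a fixed threshold, $\Delta\mu_i=0$ whenever $\bar c_i<-\alpha$, and Lemma~\ref{lem:licq} gives
\[
|\Delta\eta(t)|\le C\Big(|\Delta u(t)|+e+\int_t^T|\Delta\nu|\,ds\Big).
\]
At the other times the same inequality holds because $\Delta\eta$ is bounded. Gronwall's inequality and \eqref{eq:energy0} now give $\|\Delta w\|_2+\|\Delta y\|_Y\le Ce$. Consequently
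\begin{equation}\label{eq:pointwise}
|\Delta w(t)|\le C(|\Delta u(t)|+e)\quad\text{a.e.}
\end{equation}

\emph{Step 3: the uniform estimate.} We may assume $e>0$. Put $h=e^{2/3}$. For $t\in[h,T-h]$, the value $\nu_j(t)$ lies between the means of $\nu_j$ over $[t,t+h]$ and $[t-h,t]$. Since $\bar\nu$ is Lipschitz,
\begin{equation}\label{eq:interior}
|\Delta\nu(t)|\le C\big(h+h^{-1/2}\|\Delta\nu\|_2\big)\le Ch .
\end{equation}
Hence $|\Delta u(t)|\le C\sqrt h$ on this interval.

For the two end layers, note that $y^g_j$ has a maximum at each $\tau\in\supp\rho_j\cap(0,T)$. Its one-sided derivatives there satisfy
\begin{equation}\label{eq:onesided}
\omega_j(\zeta(\tau),\nu(\tau+))\le0\le\omega_j(\zeta(\tau),\nu(\tau)).
\end{equation}
Let $T-h<t<T$ and $\Psi=\phi(\bar\zeta(T),\cdot)$. For a partition $(\tau_l)$ of $[T-h,t]$, concavity gives
\[
\Psi(\nu(\tau_{l+1}))-\Psi(\nu(\tau_l))\ge-\nabla\Psi(\nu(\tau_{l+1}))^\top\rho([\tau_l,\tau_{l+1})).
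\]
Summing and refining the partition, we obtain
\[
\Psi(\nu(t))-\Psi(\nu(T-h))\ge-\int_{[T-h,t)}\nabla\Psi(\nu(\tau+))^\top d\rho(\tau)\ge-C\sqrt h .
\]
The last inequality uses \eqref{eq:onesided}, the H\"older continuity of $\omega$, and $|\zeta(\tau)-\bar\zeta(T)|\le Ch$. By \eqref{eq:interior}, it follows that $\Psi(\nu(t))\ge\Psi(\bar\nu(T))-C\sqrt h$.

We also have $\dot{\bar y}^g_j(T)(\nu_j(t)-\bar\nu_j(T))\le Ch$. Indeed, $0\le\nu_j(t)\le\bar\nu_j(T)+Ch$, which settles the case $\bar\nu_j(T)=0$. If $\bar\nu_j(T)>0$, the constraint is active at $T$, so $\dot{\bar y}^g_j(T)\ge0$ and the upper bound suffices. Now \eqref{eq:growth} gives $|U(\bar\zeta(T),\nu(t))-\bar u(T)|^2\le C\sqrt h$. By H\"older continuity, $|\Delta u(t)|\le Ch^{1/4}$.

For $0<t<h$, take $\Psi=\phi(\bar\zeta(0),\cdot)$ and use the gradient at the left end of each subinterval. This gives
\[
\Psi(\nu(t))-\Psi(\nu(h))\ge\int_{[t,h)}\nabla\Psi(\nu(\tau))^\top d\rho(\tau)\ge-C\sqrt h .
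\]
If $g_j(x^0)=0$, then $\dot{\bar y}^g_j(0)\le0$ and $\nu_j(t)\ge\bar\nu_j(0)-Ch$. If $g_j(x^0)<0$, then $y^g_j<0$ on $[0,h]$, so $\nu_j(t)=\nu_j(h)$. In both cases $\dot{\bar y}^g_j(0)(\nu_j(t)-\bar\nu_j(0))\le Ch$, and \eqref{eq:growth} again gives $|\Delta u(t)|\le Ch^{1/4}$. By \eqref{eq:pointwise}, $\|\Delta w\|_\infty\le Ce^{1/6}$.

\emph{Step 4: existence and uniqueness.} For small $e$, the mass $\nu_j(0+)$ of $\rho_j$ is less than $K$. By Step~1, $w$ solves \eqref{eq:smooth}. If $w'$ is another solution, integrating \eqref{eq:mono} with $\zeta'=\zeta$ gives $u'=u$, and hence $y'=y$. Then $\eta-\eta'$ is admissible and is annihilated by a uniformly small perturbation of $\Gamma$. It vanishes by Lemma~\ref{lem:licq}.

\emph{Step 5: the case $n_g\le1$.} If $n_g=0$, the claim follows from \eqref{eq:mono} and \eqref{eq:pointwise}. If $n_g=1$, these inequalities give a constant $C_1$ such that $\Delta\nu\,\Delta\dot y^g<0$ a.e.\ on $\{|\Delta\nu|>C_1e\}$.

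Suppose that $\Delta\nu>C_1e$ at a continuity point of $\nu$ in $(0,T)$. Let $(t_1,t_2)\subset(0,T)$ be the maximal open interval around it on which this holds. If $y^g(t_2)<0$, then $\nu$ is constant near $t_2$, and it is zero there if $t_2=T$. So $\Delta\nu$ is nondecreasing near $t_2$, and nonpositive there if $t_2=T$. This contradicts the choice of $t_2$. Hence $y^g(t_2)=0$ and $\Delta y^g(t_2)\ge0$. If $t_1>0$ and $\bar y^g(t_1)<0$, then $\Delta\nu$ is nonincreasing near $t_1$, which contradicts maximality. Hence $\Delta y^g(t_1)\le0$. But $\Delta y^g$ is strictly decreasing on $(t_1,t_2)$, a contradiction.

Exchanging the barred and unbarred quantities excludes $\Delta\nu<-C_1e$. Thus $\|\Delta\nu\|_\infty\le C_1e$. Since $|\Delta\dot y^g|\le C(|\Delta u|+e)$, inequalities \eqref{eq:mono} and \eqref{eq:pointwise} give $\|\Delta w\|_\infty\le Ce$.
\end{proof}

The next lemma explains the first smoothing step and rollout in \eqref{eq:iter}: they make the normalized error compact.

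\begin{lmm}\label{lem:compact}
Let $w_k$ be bounded in $L^\infty$, with $\|w_k-\bar w\|_2\le Ce_k$ and $0<e_k\to0$. Then $\cR(w_k)$ exists for large $k$, and $(\cR(w_k)-\bar\zeta)/e_k$ is relatively compact in the uniform norm.
\end{lmm}
\begin{proof}
We drop the index $k$. By Gronwall's inequality, the state exists and $\|\Delta x\|_{H^1}\le Ce$. The equation for $\psi$ is linear. By \eqref{eq:costate} and \eqref{eq:parts}, the function $\chi=\Delta\lambda-\nabla g(x)\Delta\nu$ satisfies
\[
\chi(t)=\Delta\nabla J+\int_t^T\Big[\Delta\nabla_xH+\Big(\frac d{ds}\nabla g(x)\Big)\Delta\nu\Big]ds+\int_{[t,T]}\Delta\nabla g\,d\bar\rho .
\]
Here $|\Delta\nabla_xH|\le C(|\chi|+|\Delta x|+|\Delta w|)$ and $\bar\nu$ is Lipschitz. Thus $\|\chi\|_{H^1}\le Ce$. Finally,
\[
\Delta\psi=\chi-(\Delta\nabla g)\bar\nu=\chi-\textstyle\sum_j\bar\nu_j\nabla^2\bar g_j\,\Delta x+o(e)
\]
uniformly, and $H^1$ embeds compactly in the continuous functions.
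\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the Newton step}\label{sec:pf2}
In Lemmas~\ref{lem:active}--\ref{lem:newton}, we consider positive sequences $e_k\to0$ and $\delta_k\to0$, and continuous $\hat\zeta_k$ such that $(\hat\zeta_k-\bar\zeta)/e_k$ converges uniformly. In these lemmas $w_k$, $y_k$, $\beta_k$ and $z_k$ are the quantities used to compute $\cN_{\delta_k}(\hat\zeta_k)$. By Lemmas~\ref{lem:smooth} and~\ref{lem:compact}, $z_k\to\bar z$ and $y_k\to\bar y$ uniformly, and $\|z_k-\bar z\|_2\le Ce_k$. After passing to a subsequence, we may assume that
\[
v_k=\Delta u_k/e_k\rightharpoonup v,\qquad\theta_k=\Delta\eta_k/e_k\rightharpoonup\theta\quad\text{in }L^2,\qquad d_k=\Delta y_k/e_k\rightharpoonup d\quad\text{in }Y .
\]
The following lemma takes the place of semismoothness.

\begin{lmm}\label{lem:active}
These three sequences converge strongly. Moreover:
\begin{enumerate}[(a)]
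\item there are $s_k\to0$ in $Y$ such that $\beta_{k,i}\,d_{k,i}=\beta_{k,i}\,s_{k,i}$ for all $i$;
\item if $b_k\rightharpoonup b$ in $Y$ and $\|b_k\|_{\beta_k}$ is bounded, then $\langle\theta_k,b_k\rangle\to0$, $b^c_i=0$ a.e.\ on $\{\bar\mu_i>0\}$, and $b^g_j=0$ on $\supp\bar\rho_j$.
\end{enumerate}
\end{lmm}
\begin{proof}
\emph{A truncation argument.} Fix $j$. For $b\in V$ we claim that
\begin{equation}\label{eq:star}
\max_{\supp\rho_{k,j}}|b|\to0\quad\Longrightarrow\quad b=0\text{ on }\supp\bar\rho_j\quad\text{and}\quad\int_0^T\theta^g_j\,\dot b\,dt=0,
\end{equation}
where a maximum over the empty set is $0$. First, $\int|b|\,d\bar\rho_j=\lim\int|b|\,d\rho_{k,j}=0$. Next, let $b^\epsilon=\operatorname{sign}(b)(|b|-\epsilon)_+$. For large $k$ this function vanishes on the supports of both $\rho_{k,j}$ and $\bar\rho_j$, so $\int\theta^g_{k,j}\dot b^\epsilon\,dt=0$. Let $k\to\infty$ and then $\epsilon\to0$. Since $\dot b=0$ a.e.\ on $\{b=0\}$, we have $b^\epsilon\to b$ in $V$, and \eqref{eq:star} follows.

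The function $d^g_j$ satisfies the premise of \eqref{eq:star}. To see this, note that $d^g_{k,j}\to d^g_j$ uniformly. On $\{d^g_j\le-\epsilon\}$ we therefore have $y^g_{k,j}=\bar y^g_j+e_kd^g_{k,j}<0$ for large $k$. On the compact set $\{d^g_j\ge\epsilon\}$ we have $\bar y^g_j=y^g_{k,j}-e_kd^g_{k,j}<0$, so again $y^g_{k,j}<0$ for large $k$. Hence $\supp\rho_{k,j}$ eventually misses $\{|d^g_j|\ge\epsilon\}$.

\emph{Strong convergence.} By \eqref{eq:star}, the state constraints contribute zero to $\langle\theta,d\rangle$. For a mixed constraint, uniform convergence gives $d^c_i=0$ a.e.\ on $\{\bar\mu_i>0\}$ and $\theta^c_i=0$ a.e.\ on $\{\bar c_i<0\}$. Elsewhere $d^c_i\le0\le\theta^c_i$. Thus $\langle\theta,d\rangle\le0$. On the other hand, complementarity gives $\langle\theta_k,d_k\rangle\ge0$.

Expand $\nabla_uH=0$ and \eqref{eq:y} to first order about the solution. The remainders are $o(e_k)$ in $L^2$, because the arguments converge uniformly and their errors are $O(e_k)$ in $L^2$. Hence
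\[
\varphi_k=\bar H_{uu}v_k+\Gamma\theta_k\qquad\text{and}\qquad\varphi'_k=(d^c_k,\dot d^g_k)-\Gamma^\top v_k
\]
converge strongly in $L^2$. It follows that
\[
\int v_k^\top\bar H_{uu}v_k\,dt+\langle\theta_k,d_k\rangle=\int(v_k^\top\varphi_k+\theta_k^\top\varphi'_k)\,dt\ \longrightarrow\ \int v^\top\bar H_{uu}v\,dt+\langle\theta,d\rangle .
\]
The two signs give $\limsup\int v_k^\top\bar H_{uu}v_k\,dt\le\int v^\top\bar H_{uu}v\,dt$. Since $\bar H_{uu}\succeq\sigma I$, we get $v_k\to v$ strongly. Then $d_k$ and $\Gamma\theta_k$ converge strongly. The $\theta_k$ are admissible, so they converge strongly by Lemma~\ref{lem:licq}.

\emph{Proof of (a).} For a mixed constraint, take $s^c_{k,i}=d^c_{k,i}$ on $\{\mu_{k,i}>0\}$ and zero elsewhere. Since $y^c_{k,i}=0$ on that set, this function vanishes outside $\{0<|\bar c_i|\le\|\Delta y_k\|_\infty\}$. The measure of the latter set tends to zero, so strong convergence of $d_k$ gives $s^c_{k,i}\to0$.

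For a state constraint, $d^g_j$ is uniformly continuous and satisfies the premise of \eqref{eq:star}. Hence $(d^g_j)^\epsilon$ vanishes on $\{\beta^g_{k,j}>0\}$ for large $k$. Take $s^g_{k,j}=d^g_{k,j}-(d^g_j)^{\epsilon_k}$, with $\epsilon_k\to0$ slowly enough.

\emph{Proof of (b).} The $L^2$ norm of $b^c_{k,i}$ on $\{\mu_{k,i}>0\}$ is $O(\sqrt{\delta_k})$. For each $\epsilon>0$, this set eventually contains $\{\bar\mu_i>\epsilon\}$, so $b^c_i=0$ a.e.\ on $\{\bar\mu_i>0\}$. On $\{\mu_{k,i}=0\}$, the function $\theta^c_{k,i}$ vanishes outside $\{0<\bar\mu_i\le\|\Delta\mu_k\|_\infty\}$, so its $L^2$ norm there tends to zero. Thus $\int\theta^c_{k,i}b^c_{k,i}\,dt\to0$.

By \eqref{eq:beta}, every point of $\supp\rho_{k,j}$ lies within distance $\sqrt{\delta_k}$ of a point where $|b^g_{k,j}|^2\le C\sqrt{\delta_k}$. Since $b^g_{k,j}\to b^g_j$ uniformly, $b^g_j$ satisfies the premise of \eqref{eq:star}. The remaining claims follow from \eqref{eq:star} and the strong convergence of $\theta_k$.
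\end{proof}

\begin{lmm}\label{lem:coercive}
Let $\|\hat v_k\|_2=1$, $\xi_k(0)=0$ and $b_k\in Y$. Suppose that $\dot\xi_k-A\xi_k-B\hat v_k\to0$ in $L^2$ and $b_k-\nabla a^\top(\xi_k,\hat v_k)\to0$ in $Y$, where the derivatives are taken at $z_k$. Then
\[
\liminf\big(\Omega_{z_k}(\xi_k,\hat v_k)+\|b_k\|^2_{\beta_k}\big)>0 .
\]
\end{lmm}
\begin{proof}
Suppose that the expression has a nonpositive limit along a subsequence. Its first term is bounded, so $\|b_k\|_{\beta_k}$ is bounded. We may assume that $\hat v_k\rightharpoonup\hat v$. Then $\xi_k$ converges uniformly to the linearized state $\xi$ generated by $\hat v$, and $b_k\rightharpoonup\nabla\bar a^\top(\xi,\hat v)$. By Lemma~\ref{lem:active}(b), $(\xi,\hat v)$ satisfies the equalities in condition (v). Since $z_k\to\bar z$ uniformly and $\rho_k\to\bar\rho$ weak-$*$,
\[
\Omega_{z_k}(\xi_k,\hat v_k)=\Omega_{\bar z}(\xi,\hat v)+\int_0^T(\hat v_k-\hat v)^\top\bar H_{uu}(\hat v_k-\hat v)\,dt+o(1).
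\]
Both terms on the right are nonnegative. Condition (v) forces $\hat v=0$, and then $\hat v_k\to0$ strongly. This contradicts $\|\hat v_k\|_2=1$.
\end{proof}

\begin{lmm}\label{lem:newton}
The step $\cN_{\delta_k}(\hat\zeta_k)$ is defined for large $k$, and $\|\cN_{\delta_k}(\hat\zeta_k)-\bar\zeta\|_\infty=o(e_k)$.
\end{lmm}
\begin{proof}
We drop the index $k$ where possible. We write $o_2$, $o_\infty$ and $o_Y$ for remainders measured in $L^2$, the uniform norm and $Y$.

\emph{The Riccati equation.} By Lemma~\ref{lem:coercive}, for large $k$ the form $\Omega_z(\tilde x,\tilde u)+\|\nabla a^\top(\tilde x,\tilde u)\|_\beta^2$ is coercive in $\tilde u\in L^2$ along the linearized dynamics with $\tilde x(0)=0$. Since $R\succeq\sigma I$, the solution $P$ exists near $T$. As long as it exists, completing the square shows that $\xi^\top P(t)\xi$ is the minimum of the same form on $[t,T]$ with $\tilde x(t)=\xi$. Split the state into the free response and the response from zero. Coercivity then bounds the absolute value of this minimum by a multiple of $|\xi|^2$, uniformly in $t$ for fixed $k$. So $P$ cannot blow up, and the step is defined.

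\emph{Error equations.} Let $E_x=x+\tilde x-\bar x$, $E_u=u+\tilde u-\bar u$ and $E=(E_x,E_u)$. Let $E_\lambda=\lambda^+-\bar\lambda$, and define $E_\mu,E_\rho,E_\nu$ and $E_\eta=(E_\mu,E_\nu)$ in the same way. Subtract the KKT conditions from \eqref{eq:newton}. Taylor's theorem gives
\begin{subequations}\label{eq:err}
\begin{align}
\dot E_x&=AE_x+BE_u+o_2(e),\qquad E_x(0)=0,\label{eq:err1}\\
E_\lambda(t)&=\nabla^2J\,E_x(T)+\int_t^T\big[A^\top E_\lambda+\nabla_xc\,E_\mu+H_{xx}E_x+H_{xu}E_u\big]ds\notag\\
&\quad+\int_{[t,T]}\nabla g\,dE_\rho+\sum_j\int_{[t,T]}\nabla^2g_j\,E_x\,d\rho_j+o_\infty(e),\label{eq:err2}\\
o_2(e)&=B^\top E_\lambda+\nabla_uc\,E_\mu+H_{ux}E_x+H_{uu}E_u .\label{eq:err3}
\end{align}
\end{subequations}
The only remainder that is not a Taylor remainder is $\int_{[t,T]}\nabla^2g_j(x)\Delta x\,d\Delta\rho_j$. The functions $\nabla^2g_j(x)\Delta x/e$ are relatively compact in the uniform norm, and the measures $\Delta\rho_j$ have bounded total variation. Approximate these functions by finitely many smooth ones, and use \eqref{eq:parts} together with $\|\Delta\nu\|_\infty\to0$. This shows that the remainder is $o_\infty(e)$.

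\emph{Reduction to $E_u$.} By \eqref{eq:err1}, $\|E_x\|_{H^1}\le C\|E_u\|_2+o(e)$. Put $\chi=E_\lambda-\nabla g\,E_\nu$. By \eqref{eq:err2}, \eqref{eq:parts} and Gronwall's inequality,
\[
|\chi(t)|\le C\Big(\|E_u\|_2+\int_t^T|E_\eta|\,ds\Big)+o(e).
\]
Equation \eqref{eq:err3} reads $[\,\nabla_uc\ \ B^\top\nabla g\,]E_\eta=-B^\top\chi-H_{ux}E_x-H_{uu}E_u+o_2(e)$. The matrix on the left tends to $\Gamma$ uniformly, and $E_\eta$ is admissible for large $k$ because $\delta\to0$. Lemma~\ref{lem:licq} and Gronwall's inequality give
\begin{equation}\label{eq:reduce}
\|E_x\|_{H^1}+\|E_\eta\|_2+\|\chi\|_\infty\le C\|E_u\|_2+o(e).
\end{equation}
By \eqref{eq:output}, $\psi^+-\bar\psi=\chi-\sum_j\nu_j\nabla^2g_jE_x+o_\infty(e)$. It therefore suffices to prove that $\|E_u\|_2=o(e)$.

\emph{The multiplier update.} We have $a(x,u)-\nabla a^\top(\Delta x,\Delta u)=\bar y+o_Y(e)$. For the mixed constraints this is Taylor's theorem. For a state constraint, the difference of the two sides vanishes at $0$ and has the derivative
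\[
(\nabla g_j(x)-\nabla g_j(\bar x))^\top\dot{\bar x}-\dot x^\top\nabla^2g_j(x)\Delta x=o_\infty(e).
\]
Hence \eqref{eq:mult} and Lemma~\ref{lem:active}(a) give
\[
\tilde\mu_i=\beta_ib_i\qquad\text{for some }b=\nabla a^\top E+o_Y(e).
\]
In particular, $\langle E_\eta,b\rangle=e\langle\theta_k,b\rangle+\|b\|_\beta^2$.

\emph{The energy estimate.} Suppose that $s=\|E_u\|_2\ge\epsilon e$ along a subsequence, for some $\epsilon>0$. Multiply \eqref{eq:err3} by $E_u$ and \eqref{eq:err2} by $\dot E_x$, and integrate. Fubini's theorem, \eqref{eq:err1} and \eqref{eq:reduce} give $\Omega_z(E)+\langle E_\eta,\nabla a^\top E\rangle=o(s^2)$. Therefore
\[
\Omega_z(E/s)+\|b/s\|_\beta^2=-\frac es\,\langle\theta_k,b/s\rangle+o(1).
\]
The sequence $b/s$ is bounded in $Y$, so this identity shows that $\|b/s\|_\beta$ is bounded. By Lemma~\ref{lem:active}(b), the right side tends to zero along a further subsequence. This contradicts Lemma~\ref{lem:coercive}.
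\end{proof}

We can now prove i)--iv). We claim that there is $\epsilon>0$ such that, whenever $\|\zeta-\bar\zeta\|_\infty\le\epsilon$ and $0<\delta\le\epsilon$, the point $\zeta^+=\cN_\delta(\cR(\cS(\zeta)))$ is defined and
\begin{equation}\label{eq:contract}
\|\zeta^+-\bar\zeta\|_\infty\le\kappa\|\zeta-\bar\zeta\|_\infty .
\end{equation}
Otherwise there are counterexamples $\zeta_k\to\bar\zeta$ and $\delta_k\to0$. Put $e_k=\|\zeta_k-\bar\zeta\|_\infty$, or $e_k=1/k$ if this number is zero. By Lemmas~\ref{lem:smooth} and~\ref{lem:compact}, a subsequence of $\hat\zeta_k=\cR(\cS(\zeta_k))$ satisfies the hypotheses of this subsection. By Lemma~\ref{lem:newton}, the step is then defined and its error is $o(e_k)$. If $\zeta_k=\bar\zeta$, the step returns $\bar\zeta$, because $\tilde u=0$ solves the coercive linear-quadratic problem. In either case we have a contradiction.

Induction on \eqref{eq:contract} gives i) and the first part of ii). Since the claim holds for every $\kappa$, we get $e_{k+1}=o(e_k)$ when $\delta_k\to0$. Part iii) follows from Lemma~\ref{lem:smooth} and \eqref{eq:shift}. Lemmas~\ref{lem:smooth} and~\ref{lem:compact} give $\|\cR(\cS(\zeta))-\bar\zeta\|_\infty\le C\|\zeta-\bar\zeta\|_\infty$ near $\bar\zeta$, which proves iv).

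\subsection{Proof of Theorem \ref{thm:main}: global convergence}\label{sec:pf3}
Let Assumption~\ref{ass:convex} hold. The Lagrangian $L(u,\eta)=\cJ(u)+\int\mu^\top c\,dt+\int g^\top d\rho$ is convex in $u$. Its gradient in $u$ is $\nabla_uH$, evaluated along the rollout.

\begin{lmm}\label{lem:consistent}
Let $M>\|\bar u\|_\infty$ and $\|u_k\|_\infty\le M$. Let $\mu_k\ge0$ be bounded in $L^2$, and let $\rho_k\ge0$ have bounded mass. Suppose that, along the rollouts,
\[
\|a_+\|_*\to0,\qquad L(u_k,\eta_k)-\cJ(u_k)\to0,\qquad\inf_{\|u\|_\infty\le M}\int_0^T\nabla_uH^\top(u-u_k)\,dt\to0 .
\]
Then $\cR(w_k)\to\bar\zeta$ uniformly.
\end{lmm}
\begin{proof}
By (iii), $\bar\rho$ has a bounded density with respect to $\vartheta$. Convexity and Remark~\ref{rem:convex} therefore give, for some $c_0>0$,
\[
\cJ(\bar u)\ge L(\bar u,\eta_k)\ge\cJ(u_k)-o(1)\ge L(u_k,\bar\eta)-o(1)\ge\cJ(\bar u)+c_0\|u_k-\bar u\|_2^2-o(1).
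\]
So $u_k\to\bar u$ in $L^2$, and the states converge uniformly.

Every subsequence has a further subsequence along which $u_k\to\bar u$ a.e., $\mu_k\rightharpoonup\mu$ in $L^2$ and $\rho_k\to\rho$ weak-$*$. The $\psi_k$ are bounded in $H^1$, and they converge uniformly to the solution $\psi$ of \eqref{eq:rollout} for $(\bar u,\mu,\nu)$. In the limit, the second hypothesis shows that $(\mu,\rho)$ is complementary to $\bar a$, so $\eta-\bar\eta$ is admissible. Since $M>\|\bar u\|_\infty$, the third hypothesis shows that $\nabla_uH=0$. Consequently
\[
|\Gamma(\eta-\bar\eta)|(t)=|B^\top(\psi-\bar\psi)|(t)\le C\int_t^T|\eta-\bar\eta|\,ds .
\]
Lemma~\ref{lem:licq} and Gronwall's inequality give $\eta=\bar\eta$ a.e. Hence $\psi=\bar\psi$.
\end{proof}

Fix a power of two $M>\|\bar u\|_\infty$, and consider the infinitely many $N$ with $M_N=M$. Let $(u,\eta)$ be the starting values that Algorithm~\ref{alg} would use at stage $N$, and put $s=N\|a_+\|_*$. Then $\nabla\Phi_N(u)=\nabla_uL(u,\eta)$ and $L(u,\eta)=\cJ(u)+s^2/N$. By \eqref{eq:gap},
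\[
\cJ(u)+\frac{s^2-1}N\le L(\bar u,\eta)\le\cJ(\bar u)\le L(u,\bar\eta)\le\cJ(u)+\frac{Cs}N .
\]
Thus $s$ is bounded, and Lemma~\ref{lem:consistent} shows that the starting points $\zeta_0$ of these stages tend to $\bar\zeta$. For large such $N$, parts i)--iv) apply with $\kappa=1/2$. They give $\|w_k\|_\infty\le N$ and $\mathrm{res}_k\le C2^{-k}e_0\le2^{-k}$ for all $k$. A run at such a stage is never abandoned, so there are only finitely many restarts.

The last run may occur at an earlier stage. In any case, its $w_k$ are bounded in $L^\infty$ and $\mathrm{res}_k\to0$. The dynamics are linear, so $\hat\zeta_k$ and $\zeta_k$ are bounded. The estimate following \eqref{eq:stop} then verifies the hypotheses of Lemma~\ref{lem:consistent} for any sufficiently large $M$. Hence $\hat\zeta_k\to\bar\zeta$ and $\zeta_k\to\bar\zeta$. Parts i)--iv) apply to the tail of this run, which proves v). \qed

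\subsection{Proof of Proposition \ref{prop:formula}}\label{sec:formula}
Write $y=y^g$. The function $\omega(\zeta,\cdot)$ is nonincreasing, because $\phi(\zeta,\cdot)$ is concave.

First take $s=\nu(t)$. Let $t_1$ be the last zero of $y$ in $[0,t]$, or $0$ if there is none. Then $\nu\le s$ on $(t_1,T]$. For $\tau\ge t$ it follows that $Y_s(\tau)-Y_s(t_1)\le y(\tau)-y(t_1)$. If $y(t_1)=0$, this gives $Y_s(\tau)\le Y_s(t_1)$. If $t_1=0$, it gives $Y_s(\tau)\le0$. So $s$ belongs to the set in the proposition.

Now let $0\le s<\nu(t)$. By continuity at $t$, there is $t'>t$ with $\nu(t')>s$. Let $t_2$ be the first point of $\supp\rho$ in $[t',T]$. Then $y(t_2)=0$ and $\nu>s$ on $[0,t_2]$. Hence $Y_s-y$ is nondecreasing on $[0,t_2]$, and it vanishes at $0$.

It is strictly increasing just before $t_2$. Indeed, if $\omega(\zeta(\tau),s)=\omega(\zeta(\tau),\nu(\tau))$, then the two minimizers agree by \eqref{eq:mono}. Subtracting their stationarity conditions expresses $B^\top\nabla g$ as a combination of the $u$-gradients of the active mixed constraints. By condition (iv) and Lemma~\ref{lem:smooth}, this is impossible for a.e.\ $\tau$ near $t_2$. Therefore, for all $\tau\le t$,
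\[
Y_s(t_2)=(Y_s-y)(t_2)>(Y_s-y)(\tau)\ge(Y_s(\tau))_+ ,
\]
so $s$ does not belong to the set. \qed

\end{document}
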